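# Deep ReLU Networks Around a Random Rotation Are Online Learnable at Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction against all deep ReLU networks whose weights lie within a constant Frobenius distance of a random initialization. At this distance the hidden features can change substantially, so the network cannot be linearized. We prove that, with high probability over a uniform orthogonal or Gaussian initialization, this class admits regret $O(n^{1-c})$ over $n$ rounds, where $c>0$ depends only on the depth. The bound has no dependence on the width, and it holds against an adaptive adversary who knows the initialization. We also show that it fails when the uniform rotations are replaced by randomized Hadamard transforms.

## 1 Introduction

Neural networks are trained from a random initialization, and the distance they travel is often insensitive to their width. Nagarajan and Kolter [2] asked whether this alone bounds the Rademacher complexity, or another learning-theoretic complexity, independently of the width $d$. They proved such a bound for linear networks. The question is most demanding in online learning, where an adversary sees the initialization and then chooses the inputs one at a time. A bound for a sample that is fixed before the initialization is drawn does not cover this setting, or even distribution-free batch learning.

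The published bounds for deep ReLU networks depend on $d$. Spectrally normalized bounds [3, 4] lose a polynomial factor in $d$ when expressed through the Frobenius distance. Size-independent bounds [5, 6] use the Frobenius norms of the weights themselves, which are of order $\sqrt d$ at initialization. Daniely and Granot [7] obtain strong distribution-free bounds around reference matrices, but for smooth activations. Other initialization-dependent results [8, 9, 10] treat one hidden layer. In the online setting, the available bounds depend on the $\ell_1$ norms of the rows [11], grow with the number of neurons [13], or linearize the network within a radius that shrinks with the width [14, 15]. A recent work [16] compresses infinite-width Bayesian networks to polynomial width. It concerns a Bayesian posterior, rather than worst-case weights chosen after the initialization.

Our approach has a parallel in DRIVE [1], an algorithm for distributed mean estimation. After a uniform rotation, the distribution of a vector depends only on its norm. A single scale therefore predicts the effect of a deterministic coordinate-wise map. A randomly initialized layer is such an operation, with the ReLU in place of the sign.

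In DRIVE, however, the rotation is independent of the vector. Here the inputs and the weights are both chosen after the rotation, so the prediction can fail. Our main observation is that it cannot fail often. Describing $k$ inputs and $k$ networks takes $O(k)$ bits per coordinate, but together they generate $k^2$ hidden vectors. Combining this count with a martingale argument gives sublinear regret at every width. We are not aware of an earlier width-independent regret bound at constant radius for ReLU networks with two or more hidden layers.

## 2 Problem Formulation and Notation

**Networks Near an Initialization.** Let $\mathbb B$ be the unit ball of $\mathbb R^d$ and let $\sigma$ be the coordinate-wise ReLU. Inputs of lower dimension are padded with zeros. Given $M_1,\dots,M_L\in\mathbb R^{d\times d}$ and parameters $\theta=(\Delta_l,b_l)_{l\le L}$, set
$$z_0(x,\theta)=x\in\mathbb B,\qquad z_l(x,\theta)=\sigma\big((M_l+\Delta_l)\,z_{l-1}(x,\theta)+b_l\big).$$
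Our class is
$$\mathcal F_R=\big\{x\mapsto\langle v,z_L(x,\theta)\rangle:\ \|v\|\le1,\ \|\Delta_l\|_F\le R,\ \|b_l\|\le R\text{ for all }l\big\}.$$
The matrices $M_l$ are independent and have a scale $s>0$. In the *uniform* initialization, $M_l/s$ is a Haar-distributed orthogonal matrix. In the *Gaussian* initialization, the entries of $M_l$ are i.i.d. $N(0,s^2/d)$.

**Online Learning.** In each of $n$ rounds, the adversary presents $x_t\in\mathbb B$, the learner predicts $\hat y_t$, and the adversary reveals $y_t$. Both know the initialization. The regret is $\sum_t|\hat y_t-y_t|-\inf_{f\in\mathcal F_R}\sum_t|f(x_t)-y_t|$.

**Notation.** The letter $C$ denotes universal constants that may change from line to line.

*Norms.* We write $\|\cdot\|$ for the Euclidean and operator norms. $P_U$ is the orthogonal projection onto a subspace $U$, and $P_U^\perp=I-P_U$.

*Trees.* Let $\epsilon\in\{\pm1\}^n$ be uniform. A *tree* of depth $n$ is a sequence $(x_t)_{t\le n}$ in which $x_t$ is a function of $\epsilon_1,\dots,\epsilon_{t-1}$.

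*Sequential complexities.* The sequential Rademacher complexity of a class $\mathcal F$ is
$$\mathfrak R_n(\mathcal F)=\sup_{\text{trees}}\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_t\epsilon_tf(x_t).$$
A tree is *$\gamma$-shattered* if there is a real-valued tree $(y_t)$ such that for every $\epsilon$, some $f\in\mathcal F$ has $\epsilon_t(f(x_t)-y_t)\ge\gamma/2$ for all $t$. The largest depth of such a tree is $\mathrm{fat}_\gamma(\mathcal F)$. Since $\mathbb E\,\epsilon_ty_t=0$, a shattered tree of depth $n$ gives $\mathfrak R_n\ge\gamma/2$.

*Covers.* A set $V$ of real-valued trees is a *$\xi$-cover* of $\mathcal F$ on $(x_t)$ if for every $f$ and $\epsilon$, some $v\in V$ has $|v_t-f(x_t)|\le\xi$ for all $t$.

**Known Facts.** We use three results of Rakhlin, Sridharan and Tewari [11, 12].

- **(F1)** A finite set $V$ of $[-B,B]$-valued trees satisfies $\mathbb E\max_{v\in V}\frac1n\sum_t\epsilon_tv_t\le B\sqrt{2\ln|V|/n}$.
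- **(F2)** On any tree of depth $n$, a $[0,3]$-valued class has a $\xi$-cover of size at most $(3en/\xi)^{\mathrm{fat}_\xi}$.
- **(F3)** If the labels and function values lie in a bounded interval, the minimax regret is at most $2n\,\mathfrak R_n$.

## 3 The Scale Estimate

We first normalize the problem. Let $r=9\max\{1,s,R\}$. Dividing $z_l$ by $r^l$ divides $M_l$ and $\Delta_l$ by $r$, and divides $b_l$ by $r^l$. Thus, at the cost of a factor $r^L$ in the output, we may assume that $s\le1/9$ and take $R=1/3$.

In the Gaussian case, $\|M_l\|\le3s$ except with probability $e^{-d/2}$. In the uniform case this always holds. When all $\|M_l\|\le1/3$, every $z_l$ lies in $\mathbb B$. Our deterministic statements assume this event.

To argue by induction on the depth, we enlarge the class. A *probe* is a pair $\alpha=(x,a)\in\mathbb B\times\mathbb B$. A *model* is a pair $\beta=(\theta,w)$ with $w\in\mathbb B$. Define
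$$S_l(\alpha,\beta)=\|z_l(x,\theta)-a-w\|\in[0,3],$$
and let $F_l(\gamma)$ be $\mathrm{fat}_\gamma$ of the class $\{S_l(\cdot,\beta)\}_\beta$. At a fixed accuracy, probes and models need only a constant number of bits per coordinate.

**Lemma 1.** *Let $\delta\in\{\frac12,\frac14,\dots\}$ and $h=C_0L\delta^{-3}$, for a universal $C_0\ge1$. There are sets $\mathcal A$ of probes and $\mathcal B$ of models, each of size at most $e^{hd}$ and independent of the initialization, such that rounding to them changes every $S_l$ by at most $8\delta$. Each $\Delta_l$ appearing in $\mathcal B$ has the form $XY^T$, where $X$ and $Y$ have $\delta^{-2}$ columns, all in $\mathbb B$.*

*Proof.* Round $x,a,w,b_l$ to $\delta$-nets of their balls, each of size at most $(3/\delta)^d$. Delete the singular values of $\Delta_l$ below $\delta/2$. The remainder has rank at most $\delta^{-2}$, so it equals $XY^T$ with $\|X\|_F\le1/3$ and $\|Y\|\le1$. Round $X$ and $Y$ to $\delta/4$-nets of these two norm balls, each of size at most $(12/\delta)^{d/\delta^2}$.

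In total, $\Delta_l$ moves by at most $\delta$ in operator norm. The error $e_l$ in $z_l$ satisfies $e_0\le\delta$ and $e_l\le\frac23e_{l-1}+2\delta$. Hence $e_l\le6\delta$, and rounding $a$ and $w$ adds $2\delta$. ∎

Now fix $l<L$. Write $z=z_l(x,\theta)$, and let $M,\Delta,b$ belong to layer $l+1$. We keep a part $p$ of $z$ and represent the rest only by its norm. With $g\sim N(0,I_d)$, the *scale estimate* of $S_{l+1}$ is
$$\widehat S(\alpha,\beta;p)=\Big(\mathbb E_g\Big\|\sigma\Big(Mp+\Delta z+b+\frac{s\|z-p\|}{\sqrt d}\,g\Big)-a-w\Big\|^2\Big)^{1/2}.$$
It is 1-Lipschitz in $p$ when $\|M\|\le1/3$.

The next lemma resembles the rotation argument of [1]. Conditioning on the action of a random matrix on a subspace is a technique from the analysis of message passing [17].

**Lemma 2.** *Let $d\ge8$. Fix $M_1,\dots,M_l$ of norm at most $1/3$, a pair $(\alpha,\beta)$, and a subspace $E$ of dimension $q\le d/4$. Condition on the restriction $M|_E$, and in the uniform case also on $\det M$. Then:*

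*(i) $\mathbb E\,|S_{l+1}(\alpha,\beta)-\widehat S(\alpha,\beta;P_Ez)|\le C\sqrt{(q+1)/d}$.*

*(ii) If $G(M)$ is $\rho$-Lipschitz in Frobenius norm on the matrices with this restriction, then $\mathbb E\,e^{t(G-\mathbb EG)}\le e^{Ct^2\rho^2/d}$ for all $t$.*

*Proof.* Let $u=P_E^\perp z$. In the Gaussian case, $Mu$ is distributed as $s\|u\|g/\sqrt d$. In the uniform case, it is distributed as $s\|u\|Pg/\|Pg\|$, where $P$ projects onto $(ME)^\perp$. Moreover,
$$\mathbb E\Big\|\frac{Pg}{\|Pg\|}-\frac g{\sqrt d}\Big\|\le\mathbb E\Big|1-\frac{\|g\|}{\sqrt d}\Big|+\frac{2\,\mathbb E\|g-Pg\|}{\sqrt d}\le\frac{\sqrt2+2\sqrt q}{\sqrt d}.$$
Up to this error, we may replace $S_{l+1}$ by the norm $\Phi(g)$ that appears in the definition of $\widehat S$. The function $\Phi$ is $d^{-1/2}$-Lipschitz, so its variance is at most $1/d$. Therefore $\mathbb E|\Phi-(\mathbb E\Phi^2)^{1/2}|\le2/\sqrt d$, which proves (i).

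For Gaussian $M$, part (ii) is Gaussian concentration. For uniform $M$, the unrevealed part of $M/s$ is Haar-distributed on a copy of $SO(d-q)$. There, a $\rho$-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-(d-q-2)t^2/(24\rho^2)}$ [18, Theorem 5.17]. This implies (ii). ∎

## 4 Networks With a Uniform Random Rotation

We can now state our main result, which also covers the Gaussian initialization.

**Theorem 1.** *There is a universal $C>1$ such that the following holds for all $d,L,s,R$. With probability at least $1-2Le^{-d/2}$ over a uniform or Gaussian initialization, for all $n$,*
$$\mathfrak R_n(\mathcal F_R)\le C\,\Gamma\,n^{-c_L},\qquad\text{where }\ \Gamma=(9\max\{1,s,R\})^L,\quad c_L=C^{-L}.$$

The supremum over trees is taken after the initialization is drawn. Fact (F3), and symmetrization applied to constant trees, give the following.

**Corollary 1.** *On the same event, for labels in $[-\Gamma,\Gamma]$, the minimax regret against $\mathcal F_R$ is $O(\Gamma n^{1-c_L})$. Also, for every data distribution, including one that depends on the initialization, the expected uniform generalization gap on $n$ samples is $O(\Gamma n^{-c_L})$.*

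The rest of this section proves Theorem 1 in the normalization of Section 3.

### 4.1 Many Probes and Many Models

Fix $\delta$ and $h$ as in Lemma 1, and let $k=\lceil h^2\delta^{-4}\rceil$. For a distribution $\nu$ over models, let
$$\Sigma_x(\nu)=\mathbb E_\nu\big[z_l(x,\theta)\,z_l(x,\theta)^T\big].$$
An *array* consists of:

- probes $\alpha_1,\dots,\alpha_k\in\mathcal A$;
- models $\beta_1,\dots,\beta_k\in\mathcal B$, with empirical distribution $\hat\nu$;
- *reference models* $\tilde\beta_1,\dots,\tilde\beta_k\in\mathcal B$, with empirical distribution $\tilde\nu$;
- a threshold $\lambda\in\Lambda=\{k^{-1/2}(1+i\delta^2):0\le i<\delta^{-2}\}$.

Write $z_{ij}=z_l(x_i,\theta_j)$ and $\tilde z_{ij}=z_l(x_i,\tilde\theta_j)$. Let $U_i$ be the span of all $z_{i'j}$ and $\tilde z_{i'j}$ with $i'<i$. Its dimension is at most $2k^2$. For a subspace $U$ and an input $x$, define
$$A(U,x)=P_U^\perp\,\Sigma_x(\tilde\nu)\,P_U^\perp,\qquad\Pi(U,x)=P_U+\mathbf 1_{(\lambda,\infty)}\big(A(U,x)\big).$$
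Thus $\Pi$ projects onto $U$ together with the remaining directions that are common among the reference models at $x$.

**Lemma 3.** *Let $d\ge k^3$, and fix $M_1,\dots,M_l$ of norm at most $1/3$. With probability at least $1-e^{-d/\delta}$ over $M$, every array satisfies*
$$\frac1{k^2}\sum_{i,j}\Big|S_{l+1}(\alpha_i,\beta_j)-\widehat S\big(\alpha_i,\beta_j;\Pi(U_i,x_i)z_{ij}\big)\Big|\le C\sqrt{h\kappa},\tag1$$
*where $\kappa=k^{-1/2}+\frac1k\sum_i\|\Sigma_{x_i}(\hat\nu)-\Sigma_{x_i}(\tilde\nu)\|$.*

*Proof.* Fix an array and let $E_i$ be the range of $\Pi(U_i,x_i)$. These spaces do not depend on $M$, and $U_i\subseteq E_i\subseteq U_{i+1}$. Let $G_i$ be the average over $j$ of the errors in row $i$. It is determined by $M|_{U_{i+1}}$. Hence $G_1,\dots,G_{i-1}$ are determined by $M|_{E_i}$.

Condition on $M|_{E_i}$ as in Lemma 2. This fixes the scale estimates of row $i$. By Lemma 2(i), the conditional mean of $G_i$ is at most $\mu=Ck^{-1/2}$. If $M'$ agrees with $M$ on $E_i$, then
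$$|G_i(M)-G_i(M')|\le\frac1k\sum_j\|(M-M')P_{E_i}^\perp z_{ij}\|\le\|M-M'\|_F\,\big\|P_{E_i}^\perp\Sigma_{x_i}(\hat\nu)P_{E_i}^\perp\big\|^{1/2}.$$
By construction, $\|P_{E_i}^\perp\Sigma_{x_i}(\tilde\nu)P_{E_i}^\perp\|\le\lambda$. So the squared Lipschitz constant of $G_i$ is at most $\lambda+\|\Sigma_{x_i}(\hat\nu)-\Sigma_{x_i}(\tilde\nu)\|$. These numbers sum to at most $2k\kappa$.

Applying Lemma 2(ii) row by row gives, for $t\ge0$,
$$\mathbb E\exp\Big(t\sum_i(G_i-\mu)\Big)\le\exp(Ct^2k\kappa/d).$$
Hence $\frac1k\sum_iG_i\le\mu+C\sqrt{h\kappa}$ except with probability $e^{-4khd}$. The second term absorbs $\mu$. There are at most $\delta^{-2}e^{3khd}$ arrays, and a union bound finishes the proof. ∎

We also need a continuous version of $\Pi$. Let $\varphi$ equal $0$ below $\lambda$, equal $1$ above $\lambda+\delta^2k^{-1/2}$, and be linear in between. Set
$$\Pi'(U,x)=P_U+\varphi\big(A(U,x)\big).$$
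The $\delta^{-2}$ transition intervals are disjoint. Thus, for fixed $U,x,\tilde\nu$ and $z\in\mathbb B$, a uniform $\lambda\in\Lambda$ gives
$$\mathbb E_\lambda\|(\Pi-\Pi')z\|^2\le\delta^2.\tag2$$

### 4.2 Adaptive Inputs

We next give three consequences of a bound on $F_l$. Their proofs are in Appendix A. Let
$$K(\xi,n)=3F_l(\xi)\ln(3en/\xi).$$

**Lemma 4.** *On any tree of probes of depth $n$, each of $\|z_l\|^2$, $\langle z_l,a\rangle$, $\langle z_l,w\rangle$ and $\langle a,w\rangle$, viewed as a class indexed by models, has a $9\xi$-cover of size at most $e^{K(\xi,n)}$ with values in $[-1,1]$.*

Lemma 3 is useful when the reference models have nearly the same second moments as the models. On a tree, however, the references must be drawn before the path is known. The next lemma finds a long part of the path that barely changes these moments. Define
$$\mathrm{dist}(\nu,\nu')=\max_{x\in\mathbb B}\|\Sigma_x(\nu)-\Sigma_x(\nu')\|.$$

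**Lemma 5.** *Split a uniform $\epsilon\in\{\pm1\}^{N^2}$ into $N$ blocks of length $N$. Let $\beta(\epsilon)$ be any model depending on $\epsilon$, and let $\nu_t$ be its distribution given the first $t$ blocks. Then*
$$\frac1N\sum_{t=1}^N\mathbb E\,\mathrm{dist}(\nu_t,\nu_{t-1})\le36\xi+2\sqrt{2K(\xi,N)/N}.$$

Finally, once the references are fixed, the scale estimate cannot correlate with the path. The reason is that it can be reconstructed from a few layer-$l$ inner products and a short message.

**Lemma 6.** *There is a universal $C_1\ge2$ such that the following holds with $\xi=k^{-C_1}$. Fix reference models, a threshold, and a tree of probes $(\alpha_t)$ of depth $N$. Let $\beta\in\mathcal B$ and a subspace $U$ of dimension at most $2k^2$ be random, with arbitrary dependence on $\epsilon$. Then*
$$\mathbb E\,\frac1N\sum_t\epsilon_t\,\widehat S\big(\alpha_t,\beta;\Pi'(U,x_t)z_l(x_t,\theta)\big)\le6\delta+k^C\sqrt{(K(\xi,N)+1)/N}.$$

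### 4.3 Proof of Theorem 1

We work on the event that all $\|M_l\|\le1/3$ and that Lemma 3 holds for every $l<L$ and every $\delta$ with $d\ge k^3$. It fails with probability at most $Le^{-d/2}+L\sum_{i\ge1}e^{-2^id}\le2Le^{-d/2}$.

**The Input Layer.** Suppose that $S_0$ $\gamma$-shatters a tree of depth $n$. Since $S_0\ge0$, we have $y_t\ge\gamma/2$, and so $\epsilon_t(S_0^2-y_t^2)\ge\gamma^2/4$. Expanding the square and taking expectations gives
$$n\gamma^2/4\le2\,\mathbb E\Big\|\sum_t\epsilon_t(x_t-a_t)\Big\|+\mathbb E\Big|\sum_t\epsilon_t\Big|\le5\sqrt n.$$
Thus $F_0(\gamma)\le400\gamma^{-4}$.

**Adding a Layer.** Let $\gamma\le1/2$, and let $\delta$ be the largest power of two below $\gamma/C_2$, for a large universal $C_2$. Define $h,k,\xi$ as above. We claim that
$$F_{l+1}(\gamma)+1\le k^C\,(F_l(\xi)+1)^4.\tag3$$

First suppose $d<k^3$. By Lemma 1 and (F1), a shattered tree of depth $n$ satisfies $\gamma/2\le8\delta+3\sqrt{2hd/n}$. Hence $n\le k^C$.

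Now suppose $d\ge k^3$. Take $N=k^{C_3}(F_l(\xi)+1)^2$. For a large universal integer $C_3$, the bound of Lemma 5 is at most $k^{-1/2}$ and the bound of Lemma 6 is at most $7\delta$. Assume for contradiction that $S_{l+1}$ $\gamma$-shatters a tree of depth $N^2$. Round its probes and its witnessing models by Lemma 1. The margin remains at least $\gamma/2-8\delta$.

*Step 1: choose a block.* By Lemma 5, we can fix a block $t$ and the values of the earlier blocks so that the conditional mean of $\mathrm{dist}(\nu_t,\nu_{t-1})$ is at most $k^{-1/2}$. From now on, $\epsilon\in\{\pm1\}^N$ denotes this block, and $(\alpha_\tau,y_\tau)_{\tau\le N}$ denotes its subtree. Write $\nu_\epsilon=\nu_t$ and $\bar\nu=\nu_{t-1}$. Every model in the support of $\nu_\epsilon$ realizes the signs $\epsilon$. So, for $\beta\sim\nu_\epsilon$,
$$\mathbb E\,\frac1N\sum_\tau\epsilon_\tau S_{l+1}(\alpha_\tau,\beta)\ge\gamma/2-8\delta.\tag4$$

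*Step 2: sample an array.* Draw $\epsilon$, and then draw $\beta_1,\dots,\beta_k$ i.i.d. from $\nu_\epsilon$. Independently, draw $k$ reference models i.i.d. from $\bar\nu$, a uniform $\lambda\in\Lambda$, and i.i.d. uniform times $\tau_1,\dots,\tau_k\in\{1,\dots,N\}$. The $i$-th probe of the array is $\alpha_{\tau_i}$.

An average of $k$ i.i.d. matrices of Frobenius norm at most $1$ is at expected distance at most $k^{-1/2}$ from its mean. Condition on $\epsilon$ and the times, and apply this to both $\hat\nu$ and $\tilde\nu$. We obtain
$$\mathbb E\kappa\le3k^{-1/2}+\mathbb E\,\mathrm{dist}(\nu_\epsilon,\bar\nu)\le4k^{-1/2}\le4\delta^2/h.$$
So the left side of (1) has mean at most $C\delta$. The spaces $U_i$ do not depend on $\lambda$. By (2), the same bound therefore holds with $\Pi'$ in place of $\Pi$.

*Step 3: return to the tree.* Fix a position $(i,j)$ whose expected error is at most $C\delta$, and set $U=U_i$ and $\beta=\beta_j$. The time $\tau_i$ is independent of $\epsilon$, $U$, $\lambda$ and all the models. Averaging over it gives
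$$\mathbb E\,\frac1N\sum_\tau\Big|S_{l+1}(\alpha_\tau,\beta)-\widehat S\big(\alpha_\tau,\beta;\Pi'(U,x_\tau)z_l(x_\tau,\theta)\big)\Big|\le C\delta.\tag5$$
The references and $\lambda$ are independent of $\epsilon$, so Lemma 6 applies conditionally on them. Together with (4) and (5), it yields $\gamma/2\le C\delta$. This constant does not depend on $C_2$, so a large $C_2$ gives a contradiction. This proves (3).

**Solving the Recursion.** Both $k$ and $1/\xi$ are at most $(L/\gamma)^C$. Suppose that $F_l(\gamma)+1\le(L/\gamma)^{m_l}$ for all $\gamma\le1/2$. Then (3) gives the same statement for $l+1$ with $m_{l+1}\le Cm_l$. We may take $m_0=13$. Hence $F_L(\gamma)\le\gamma^{-m}$ for all $\gamma\le1/2$, with $m=C^L$.

The output of the network is $\langle z_L,w\rangle$ with $w=v$. By Lemma 4 and (F1), for every $\gamma\le1/2$,
$$\mathfrak R_n\le9\gamma+\sqrt{6\gamma^{-m}\ln(3en/\gamma)/n}.$$
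Choose $\gamma=n^{-1/(2m)}$, or use $\mathfrak R_n\le1$ if this exceeds $1/2$. Undoing the normalization multiplies the bound by $\Gamma$. ∎

## 5 Networks With a Structured Random Rotation

For speed, DRIVE replaces the uniform rotation by $HD$, where $H$ is the orthonormal Walsh–Hadamard matrix and $D$ is a random diagonal sign matrix. Its error then depends on the vector, through the $\ell_1$ norm of the rotated vector. A network can compute this norm, and we use this to show that Theorem 1 does not survive the same replacement.

**Theorem 2.** *Let $d=16^m$ with $m\ge3$, and let $L=2$. Let $M_l=HD_l$ for any diagonal sign matrices $D_1,D_2$. Then $\mathfrak R_n(\mathcal F_1)\ge1/32$ for all $n\le m^2$.*

*Proof.* For sign vectors $u,w\in\{\pm1\}^d$, take
$$x=\frac{M_1^TD_2u}{\sqrt d},\quad b_1=\frac w{\sqrt d},\quad b_2=-\frac{HD_2(\mathbf 1+w)}{2\sqrt d},\quad v=\frac{\mathbf 1}{\sqrt d},\quad\Delta_1=\Delta_2=0.$$
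Any two signs satisfy $\sigma(a+b)=(1+a+b+ab)/2$. So the second preactivation is $y=H(u+u\circ w)/(2\sqrt d)$, where $\circ$ is the coordinate-wise product. The output is $(\|y\|_1+\langle\mathbf 1,y\rangle)/(2\sqrt d)$, and $|\langle\mathbf 1,y\rangle|\le1$.

Index the coordinates by pairs $(p,q)\in\mathbb F_2^{2m}\times\mathbb F_2^{2m}$. For a binary matrix $A$, let $\chi_A(p,q)=(-1)^{p^TAq}$. If $A$ has rank $\rho$, invertible changes of variables turn $p^TAq$ into $\sum_{i\le\rho}p_iq_i$. Hence $H\chi_A/\sqrt d$ has $4^\rho$ nonzero entries of magnitude $2^{-\rho}$, and its $\ell_1$ norm is $2^\rho$.

For $i,j\le m$ and $Y\in\mathbb F_2^{m\times m}$, use $u=\chi_B$ and $w=\chi_A$, where
$$B=\begin{pmatrix}0&0\\e_je_i^T&0\end{pmatrix},\qquad A=\begin{pmatrix}I&Y\\0&I\end{pmatrix}.$$
The input depends only on $(i,j)$, and the network depends only on $Y$. We have $u\circ w=\chi_{A+B}$. The rank of $A+B$ is $2m-Y_{ij}$, and the rank of $B$ is $1$. The output is therefore within $d^{-1/2}\le1/32$ of $2^{-Y_{ij}}/4$. So these $m^2$ inputs realize every sign pattern with margin $1/32$ around $3/16$. ∎

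## 6 Discussion

**Proven Bounds.** Table 1 collects our results. Orthogonality of the initialization is not enough for a width-independent bound, so some further property, such as the one in Lemma 3, is needed.

| Initialization | Hidden layers | Sequential Rademacher complexity |
|---|---|---|
| Uniform or Gaussian | any $L$ | $O(\Gamma n^{-c_L})$ at every width |
| Randomized Hadamard | 2 | at least $1/32$ for $n\le(\log_2d)^2/16$ |

*Table 1: Bounds at a constant distance from the initialization.*

**The Rate.** The exponent $c_L$ decays exponentially with the depth, because each layer asks for polynomially finer accuracy from the previous one. We do not claim that it is optimal. Whether the rate $n^{-1/2}$ of linear networks holds here remains open.

**Computation.** The regret bound is information-theoretic. We do not give an efficient learner or analyze gradient descent.

**Architecture.** We assume equal widths, an input dimension of at most $d$, and independent layers. Equal widths let the randomness of one layer pay for the description of the earlier ones. Narrow bottlenecks and shared weights would need further arguments.

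## 7 Conclusions

We showed that the deep ReLU networks within a constant distance of a uniform or Gaussian initialization are online learnable, with regret that does not depend on the width. The proof replaces most of each hidden vector by a single scale, a step that resembles the analysis of DRIVE. It then shows that an adversary who knows the rotation has too few bits per coordinate to defeat this replacement on many pairs of inputs and networks.

## A Deferred Proofs

### A.1 Proof of Lemma 4

Since $z_l(0,0)=0$, each of
$$\|z_l\|,\quad\|z_l-a\|,\quad\|z_l-w\|,\quad\|w\|,\quad\|a+w\|$$
is a value of $S_l$ with some arguments set to zero. So (F2) covers each of them, and we clip the covers to $[0,3]$. The norm $\|a\|$ is known from the tree.

By polarization, each quantity in the lemma is computed from the squares of at most three covered norms. Each square has error at most $6\xi$, and the total error is at most $9\xi$. Take the product of the covers and clip the result to $[-1,1]$. ∎

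### A.2 Proof of Lemma 5

We use sequential symmetrization, as in [12]. For each block $t$, draw two independent candidate strings and a uniform sign $\eta_t$ that selects one of them. Let $\nu_t^+$ and $\nu_t^-$ be the values of $\nu_t$ for the two candidates, given the blocks selected earlier. They are conditionally i.i.d. with mean $\nu_{t-1}$. By convexity,
$$\mathbb E\,\mathrm{dist}(\nu_t,\nu_{t-1})\le\mathbb E\,\mathrm{dist}(\nu_t^+,\nu_t^-).$$

Choose $x_t,a_t\in\mathbb B$ and a sign $\omega_t$ such that
$$\omega_t\,a_t^T\big(\Sigma_{x_t}(\nu_t^+)-\Sigma_{x_t}(\nu_t^-)\big)a_t=\mathrm{dist}(\nu_t^+,\nu_t^-).$$
These depend only on the candidates up to block $t$ and on $\eta_1,\dots,\eta_{t-1}$. Given this information and $\eta_t$, the final model has distribution $\nu_t^{\eta_t}$. Therefore,
$$\sum_t\mathbb E\,\mathrm{dist}(\nu_t^+,\nu_t^-)=2\,\mathbb E\sum_t\eta_t\,\omega_t\,\langle z_l(x_t,\theta),a_t\rangle^2.$$

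Given all the candidates, $(x_t,a_t,\omega_t)$ is a tree in the signs $\eta$. Square the cover from Lemma 4 and multiply it by $\omega_t$. This approximates each $\omega_t\langle z_l,a_t\rangle^2$ within $18\xi$, and (F1) gives the claim. ∎

### A.3 A Message Whose Length Does Not Depend on the Width

For Lemma 6 we estimate a sum over neurons by importance sampling. Sending the index of a sampled neuron would cost $\log d$ bits. We avoid this by coordinated sampling with shared exponential variables, a known device (e.g., [19]).

**Lemma 7.** *A sender holds $B_1,\dots,B_d\in\mathbb R^q$ with $\sum_j\|B_j\|^2\le1$. A receiver holds $A_1,\dots,A_d\in\mathbb R^3$ with $\sum_j\|A_j\|^2\le1$. The receiver also holds a function $\psi\ge0$ on $\mathbb R^3\times\mathbb R^q$ whose square root is 1-Lipschitz and positively homogeneous. For any $\zeta\le1/2$, shared randomness and one message of $q\,\zeta^{-C}$ bits let the receiver estimate $\sum_j\psi(A_j,B_j)$ within $\zeta$, with probability at least $1-\zeta$.*

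*Proof.* After adding a component that $\psi$ ignores, we may assume that the weights $\pi_j=\|B_j\|^2$ sum to $1$. Let $e_1,\dots,e_d$ be shared independent standard exponentials. Let $j$ minimize $e_j/\pi_j$, and call the minimum $T$. Then $j$ has distribution $\pi$, and $T$ is a standard exponential. Set
$$A'=A_j/\sqrt{\pi_j},\qquad B'=B_j/\sqrt{\pi_j},\qquad W=\psi(A',B')-\psi(A',0).$$

By homogeneity, $\mathbb EW=\sum_i\psi(A_i,B_i)-\sum_i\psi(A_i,0)$, and the receiver knows the second sum. Also $|W|\le2\|A'\|+1$ and $\mathbb E\|A'\|^2\le1$, so $\mathbb EW^2\le9$. By Chebyshev's inequality, the average of $J=\lceil72\zeta^{-3}\rceil$ independent copies is within $\zeta/2$ of $\mathbb EW$, except with probability $\zeta/2$.

It remains to communicate each copy. Let $\eta=\min\{\zeta/(8J),(\zeta/48)^2\}$. The sender transmits:

- a shared random hash of $j$, with $\lceil\eta^{-4}\rceil$ possible values;
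- the unit vector $B'$, to accuracy $\eta$;
- the number $\min\{\sqrt T,\eta^{-1/2}\}$, to accuracy $\eta^2$.

This takes $O(q\ln(1/\eta))$ bits. The receiver lists the indices $i$ with $\|A_i\|^2\ge\eta^3e_i$. The expected length of this list is at most $\eta^{-3}$. Except with probability $4\eta$, we have $\eta\le T\le1/\eta$, we have $\|A'\|^2\le1/\eta$, and no listed index other than $j$ has the hash of $j$. Assume these three events.

If a listed index matches the hash, it is $j$. The receiver then knows $A_j/\sqrt{e_j}=A'/\sqrt T$, which has norm at most $1/\eta$, and so recovers $A'$ within $\eta$. If no index matches, then $\|A'\|^2<\eta^3T\le\eta^2$, and the receiver uses $0$ for $A'$.

Since $|\psi(u)-\psi(u')|\le\|u-u'\|(2\|u\|+\|u-u'\|)$, the receiver obtains $W$ within $24\sqrt\eta\le\zeta/2$ in both cases. A union bound over the $J$ copies completes the proof. ∎

### A.4 Proof of Lemma 6

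Write $\Delta=XY^T$ as in Lemma 1. Let the columns of $Q$ be an orthonormal basis of $U$, padded with zeros to $2k^2$ columns. At time $t$, let $z=z_l(x_t,\theta)$, and let $Z$ have the columns $z_l(x_t,\tilde\theta_j)/\sqrt k$. The matrix $Z$ is known from the tree. The matrices $Q,X,Y$ and the vectors $b,w$ may depend on the whole path, but they do not depend on $t$.

**Coefficients.** Put
$$J=Q^TZ,\qquad G=Z^TZ-J^TJ,\qquad u=Z^Tz-J^TQ^Tz.$$
Let $\phi(y)=\varphi(y)/y$, with $\phi(y)=0$ for $y\le\lambda$, and let $c=\phi(G)u$. Since $A(U,x_t)=(Z-QJ)(Z-QJ)^T$, the vector $p=\Pi'(U,x_t)z$ satisfies
$$p=Zc+Q(Q^Tz-Jc),\qquad\rho^2:=\|z-p\|^2=\|z\|^2-\|Q^Tz\|^2-2c^Tu+c^TGc.$$
Consequently,
$$Mp+\Delta z+b=MZc+Vc',\qquad\text{where }\ V=(MQ,\ X,\ b),\quad c'=(Q^Tz-Jc,\ Y^Tz,\ 1).$$

Given $Z^TZ$, the quantities $c,c',\rho^2$ are functions of $\|z\|^2$ and of the entries of $Z^Tz$, $Q^Tz$, $Y^Tz$ and $J$. These are at most $k^4$ numbers in $[-1,1]$.

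The function $\phi$ is bounded by $\sqrt k$ and is $2k^2$-Lipschitz. A Lipschitz function keeps its constant when applied to symmetric matrices under the Frobenius norm. All the other operations above are sums and products. So $c,c',\rho^2$ are bounded by $k^C$, and are $k^C$-Lipschitz functions of these numbers on the whole cube.

Lemma 4 covers each of the numbers: take $a$ to be a reference vector $z_l(x_t,\tilde\theta_j)$, and take $w$ to be a column of $Q$ or $Y$. The product cover has at most $e^{k^4K(\xi,N)}$ elements. Each element defines trees $\hat c,\hat c',\hat\rho$ through the formulas above, with a negative $\hat\rho^2$ replaced by $0$.

For a large enough $C_1$ and every $(\epsilon,\beta,U)$, some element changes $\widehat S$ by at most $\delta$ at all times. Call it the *correct* element.

**The Sum Over Neurons.** With the approximate coefficients, the square of the scale estimate equals $\sum_j\psi(A_j,B_j)$. Here
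$$A_j=\big((MZ\hat c)_j,\ s\hat\rho/\sqrt d,\ a_j\big),\qquad B_j=(V_j,\ w_j),$$
where $V_j$ is the $j$-th row of $V$, and
$$\psi\big((y_1,y_2,y_3),(V',w')\big)=\mathbb E_{g\sim N(0,1)}\big(\sigma(y_1+\langle V',\hat c'\rangle+y_2g)-y_3-w'\big)^2.$$
The function $\sqrt\psi$ is positively homogeneous and $k^C$-Lipschitz. Both $\sum_j\|A_j\|^2$ and $\sum_j\|B_j\|^2$ are at most $k^C$.

After rescaling, Lemma 7 gives a message of $k^C$ bits that depends only on $(\beta,U)$ and on independent shared randomness. At each time, it yields the sum within $\delta^2$, except with probability $\delta$.

Clip this estimate to $[0,16]$ and take its square root. Since $\|p\|,\|z-p\|\le1$, we have $\widehat S\in[0,4]$. So, with the correct element, the result differs from $\widehat S$ by at most $6\delta$ in expectation.

Finally, fix the shared randomness. Each pair of a cover element and a message now defines a $[0,4]$-valued tree. There are at most $\exp\big(k^C(K(\xi,N)+1)\big)$ such pairs, and (F1) proves the lemma. ∎
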